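# Mending Missing Information without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ arbitrary points in $\mathbb R^d$ whose coordinates are revealed independently with probability $p$, so that each point is only known to lie on an axis-parallel flat. We give a polynomial time algorithm that chooses one point on every flat and thereby restores the geometry of the data set, up to relabeling.

Under a single permutation, the distances from any location to the mended points match its distances to the true points within a factor $1\pm\epsilon$ and $L$ bits of precision, with $Ln^{1-\Omega(p\epsilon^2)}$ exceptions. Projections to all subspaces of logarithmic dimension are restored as well. We assume no separation, low rank or incoherence, and the bound does not depend on $d$. We also prove that the exponent $p\epsilon^2$ is optimal up to a factor $\log(1/p)$.

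## 1 Introduction

Large high-dimensional data sets are rarely complete. An object with $k$ unknown features can be any point of a $k$-dimensional affine subspace, or *flat*, of $\mathbb R^d$ [11]. Flats are hard to analyze, because their distances violate the triangle inequality. Lee and Schulman [14] proved that, unless $P=NP$, no approximation algorithm for their $m$-center problem is polynomial in $k$, or in the number $m$ of clusters.

Daltrophe, Dolev and Lotker [7] proposed to get around this barrier by a probabilistic assumption. They cluster flats of dimension $k\le d/2$ that have Gaussian directions and pass through separated balls. Two difficulties remain. Missing features produce axis-parallel flats, which can hide exactly the coordinates that matter. Also, a general data set does not consist of separated balls.

The aim behind that work is to mend the missing information. Taken literally, this asks us to fill in the blanks once, without knowing the structure of the data or the analysis that will follow. We show that this can be done for every sufficiently large data set.

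### Our contributions.

Let $P_i$ be the flat of points that agree with the revealed coordinates of $x_i$. Let $R(x)$ be the smallest radius of a ball around $x$ that contains at least $\delta n$ data points. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<p\le1$ and $0<\epsilon,\delta,\tau\le\frac12$, and put*
$$L=\log_2(2/\tau),\qquad N=(L/\delta)^{C/(p\epsilon^2)}.$$
*Let $x_1,\dots,x_n$, with $n\ge N$, be any points in the unit ball of $\mathbb R^d$, and reveal each coordinate independently with probability $p$. Algorithm 1 returns points $\hat x_i\in P_i$ in time $O(Nnd)$. With probability at least $1-\delta$ there is a permutation $\pi$ such that:*

*(a) For every $c\in\mathbb R^d$, all but $\delta n$ indices $i$ satisfy*
$$\Big|\,\|\hat x_i-c\|-\|x_{\pi(i)}-c\|\,\Big|\le\epsilon\min\big\{\|x_{\pi(i)}-c\|,\ R(x_{\pi(i)})\big\}+\tau .$$

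*(b) For every orthogonal projection $\Pi$ of rank at most $\log_2(1/\delta)$, all but $\delta n$ indices $i$ satisfy*
$$\|\Pi(\hat x_i-x_{\pi(i)})\|\le\epsilon R(x_{\pi(i)})+\tau .$$

*Remarks:*

- The error is relative, and the resolution $\tau$ enters $N$ only through its logarithm. Structures that are exponentially smaller than the data set are therefore restored at their own scale.
- The permutation is unavoidable. If $d=1$ and the data are random signs, an erased sign cannot be guessed.
- The exponent in $N$ is optimal up to a factor $\log(1/p)$, even with unlimited computation (Theorem 2).
- One mended set preserves almost all pairwise distances. It also preserves the median, means and center objectives with outliers, for all sets of up to $n^{\Omega(p\epsilon^2)}/L$ centers.

Section 2 fixes the notation and the model. Section 3 contains the main argument, and Section 4 states the algorithm and completes the proof. Section 5 proves the lower bound. Sections 6 and 7 treat clustering and distributed computation, and Section 8 discusses earlier work.

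## 2 Preliminaries

### General notation.

We write $\mathbb B(c,r)$ for a closed ball, $\gamma_\sigma$ for the density of $N(0,\sigma^2\mathrm{Id})$, and $s_+=\max(s,0)$. The restrictions of a point $x$ and of a set $A$ to a set $I$ of coordinates are $x_I$ and $A_I$. Constants in $O(\cdot)$ are absolute.

### Flats and records.

The *mask* of a flat is its set of revealed coordinates. Let $\mu$ be the uniform distribution on the data points, with multiplicity. A *record* is a pair $(S,x_S)$, where $x\sim\mu$ and $S$ is an independent random mask. In Section 3 the algorithm may draw independent records. Section 4 obtains them from the input.

### Geometric and probabilistic definitions.

A ball is *heavy* if its $\mu$-measure is at least $\delta$. It suffices to prove Theorem 1 with errors $O(\epsilon)$, $O(\delta)$ and $O(\tau)$, for $\epsilon$ and $\delta$ below a small absolute constant. Indeed, we can then rescale the parameters, and decreasing $\delta$ only decreases $R$. Put
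$$\Gamma=L/\delta,\qquad\Lambda=C_0\ln\Gamma,\qquad D=\lceil\Lambda/\epsilon^2\rceil,\qquad M=16D,$$
where $C_0$ is a large constant that is chosen last.

A quantity is *negligible* if it is at most $\Gamma^{O(1)}e^{-\Lambda/2}$, with the implied constant independent of $C_0$. For example, $e^{-D}/\epsilon$ is negligible. Two finite measures are *close* if the total variation of their difference is negligible.

### Model assumptions.

- The points are arbitrary and are fixed before the masks are drawn.
- The masks are independent, and each contains every coordinate independently with a known probability $p$.
- Real arithmetic, $\exp$, $\log$, square roots, and uniform and Gaussian random numbers have unit cost.

## 3 Flats Mending

We first find a short list of *anchors* that comes near every heavy ball. We then define a noisy *sketch* of a vector. A sketch carries so little information that its distribution can be learned, yet it determines the approximate distance to any fixed location. To mend a flat we sketch its visible part, sample a sketch of its hidden part from the learned conditional distribution, and decode that sketch.

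All our estimates rest on a Hilbert space version of the extrapolation used in lossy population recovery [8, 15, 17].

**Proposition 1.** *Let $H_1,\dots,H_d$ be real Hilbert spaces with unit vectors $e_l$. Let $\phi_l:\mathbb R\to H_l$ satisfy $\|\phi_l(s)\|^2\le\langle\phi_l(s),e_l\rangle$, and put $\Phi(x)=\bigotimes_l\phi_l(x_l)$. With $q=1-p$ and an integer $J\ge1$, define*
$$\sum_{j\ge0}\hat F_j\zeta^j=\bigotimes_{l\in S}\Big(e_l+\frac{1+\zeta}{1-q\zeta}\big(\phi_l(x_l)-e_l\big)\Big)\otimes\bigotimes_{l\notin S}e_l,\qquad\hat\Phi=\sum_{j<J}(q^j-q^{2J-j})\hat F_j .$$
*Then $\|\hat\Phi\|\le3^J$ and $\|\operatorname E_S\hat\Phi-\Phi(x)\|\le e^{-pJ}$.*

*Proof.* Let $w=\langle\phi_l(x_l),e_l\rangle$, which lies in $[0,1]$. For complex $\theta$ in the disc $|1-\theta|\le1$,
$$\|e_l+\theta(\phi_l(x_l)-e_l)\|^2\le1-(1-w)(2\operatorname{Re}\theta-|\theta|^2)\le1 .$$
The number $(1+\zeta)/(1-q\zeta)$ lies in this disc when $|\zeta|\le1/3$. Cauchy's estimate gives $\|\hat F_j\|\le3^j$, which proves the first claim.

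The expectation of the generating function is
$$F(\zeta)=\sum_jF_j\zeta^j=\bigotimes_l\big(e_l+\theta(\zeta)(\phi_l(x_l)-e_l)\big),\qquad\theta(\zeta)=\frac{p(1+\zeta)}{1-q\zeta}.$$
Since $1-\theta(\zeta)=(q-\zeta)/(1-q\zeta)$, we have $\|F\|\le1$ on the closed unit disc and $F(q)=\Phi(x)$. Hence
$$\Phi(x)-\operatorname E\hat\Phi=q^J\sum_{j\ge0}q^{|j-J|}F_j=\frac{q^J}{2\pi}\int_0^{2\pi}F(e^{is})e^{-iJs}\sum_{k\in\mathbb Z}q^{|k|}e^{iks}\,ds .$$
The last sum is the Poisson kernel, which is nonnegative and has mean one. So the norm is at most $q^J\le e^{-pJ}$. ∎

In particular, for $\eta\le1$, averaging $\hat\Phi$ over $(2/\eta)^{O(1/p)}$ records estimates $\int\Phi\,d\mu$ with root mean square error at most $\eta$.

**Lemma 1.** *From $\Gamma^{O(1/p)}$ records, in time $d\,\Gamma^{O(1/p)}$, one can compute a set $A\ni0$ of at most $4L/\delta^2$ anchors such that, with probability at least $1-\delta$, every heavy ball $\mathbb B(c,r)$ with $r\ge\tau$ satisfies $dist(c,A)\le32r$.*

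*Proof.* For the at most $L$ radii $r=1,\frac12,\frac14,\ldots\ge\tau$, we build a set $A_r$ of at most $4/\delta^2$ points that comes within $16r$ of the center of every heavy ball of radius $r$. The set $A_1=\{0\}$ serves all radii $r\ge1$. Rounding radii up to powers of two shows that $A=\bigcup A_r$ is as required.

Suppose that $A_{2r}$ is given. Starting at a point of $A_{2r}$, project successively onto the flats of $s=\lceil7/p\rceil$ fresh records, and call the result a *candidate*. Do this $\lceil2\delta^{-s}\ln(2L/\delta^2)\rceil$ times for each starting point.

For the analysis, fix a maximal family of disjoint heavy balls of radius $r$. It has at most $1/\delta$ members. If $\mathbb B(c,r)$ is a member, then some starting point is within $32r$ of $c$. Projecting a point $a$ onto a random flat through $x$ gives a point $a'$ with
$$\operatorname E\|a'-c\|^2=(1-p)\|a-c\|^2+p\|x-c\|^2 .$$
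With probability at least $\delta^s$, all $s$ records come from $\mathbb B(c,r)$. Given this, the expected squared distance from the candidate to $c$ is at most $(1024e^{-7}+1)r^2\le2r^2$. The candidate is then within $2r$ of $c$ with probability at least $1/2$. So, except with probability $\delta/2L$, the center of every member has a candidate within $2r$.

To prune the candidates, let $\kappa(y)=\int\delta^{\|x-y\|^2/9r^2}d\mu(x)$. The candidates just found have $\kappa\ge\delta^2$. Proposition 1 with $H_l=\mathbb R$, together with Hoeffding's inequality, estimates $\kappa$ at all candidates within $\delta^2/4$ from $\Gamma^{O(1/p)}$ fresh records, except with probability $\delta/2L$.

Keep the candidates whose estimate is at least $3\delta^2/4$. Each survivor $y$ has $\mu(\mathbb B(y,6r))\ge\delta^2/2-\delta^4\ge\delta^2/4$. Let $A_r$ be a maximal set of survivors with pairwise distances above $12r$. Then $|A_r|\le4/\delta^2$; if an estimate failed, we truncate it to this size. Every heavy ball of radius $r$ meets a member of the family, so its center is within $2r+2r+12r$ of $A_r$. ∎

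Fix such a set $A$ and put $\rho(x)=\max\{\tau,dist(x,A)\}$. For every $x$ and every $c$,
$$\rho(x)\le32\max\{R(x),\tau\},\qquad\mu\big\{x:\rho(x)>33\max\{\|x-c\|,\tau\}\big\}\le\delta. \tag{1}$$
For the second bound, the points with $\|x-c\|<R(c)$ have measure at most $\delta$. For any other point, the ball $\mathbb B(c,\max\{\|x-c\|,\tau\})$ is heavy.

We now define the sketch of $v=x_I$, where $x$ is a data point and $I$ is a set of coordinates. For $-1\le j\le\lceil L\rceil$, put $r_j=2^j\tau$ and $\sigma_j=r_j/\sqrt D$.

1. Draw $y_{-1}\sim N(v,\sigma_{-1}^2\mathrm{Id})$, and then successively $y_j\sim N(y_{j-1},(\sigma_j^2-\sigma_{j-1}^2)\mathrm{Id})$. Let $a_j$ be the point of $A_I$ nearest to $y_j$.
2. For each $j\ge0$, independently draw $T_j\sim\mathrm{Bin}(M,\theta_j)$, where $\theta_j=\exp(-\|v-a_j\|^2/r_j^2)$. Scale $j$ *passes* if $T_j\ge M/2$. Scale $-1$ always fails.
3. Call $j$ a *crossing* if $j$ passes, $j-1$ fails and $\|a_j-a_{j-1}\|\le3r_j$. If there is exactly one crossing, the sketch is $w=(j,a_{j-1},a_j,T_j,y_{j-1})$. Otherwise it is $\bot$.

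For a sketch $w=(j,a',a,T,y)$, call $\ell=(j,a',a,T)$ its *label*, and write
$$r=r_j,\qquad\sigma=\sigma_{j-1},\qquad t=r^2\ln(M/T).$$
It is convenient to use the measure that counts all crossings:
$$K_v(E)=\sum_j\Pr\big(j\text{ is a crossing and }(j,a_{j-1},a_j,T_j,y_{j-1})\in E\big).$$

**Lemma 2.** *The law of the sketch of $v$ is close to $K_v$. Except with negligible probability, the sketch is not $\bot$ and*
$$r\le4\rho(x),\quad\|v-a\|\le r,\quad\big|\|v-a\|^2-t\big|\le3\epsilon r^2,\quad|\langle y-v,v-a\rangle|\le\epsilon r^2. \tag{2}$$
*For each fixed $u$ with $\|u\|\le1$, except with negligible probability,*
$$|\langle y-v,u\rangle|\le\epsilon r. \tag{3}$$

*Proof.* We have $\Pr(|\langle y_j-v,u\rangle|>\epsilon r_j)\le2e^{-\Lambda/2}$, and a union bound over $j$ gives (3). Except with negligible probability, the bound $|\langle y_j-v,u\rangle|\le\epsilon r_j$ holds for all $j$ and all normalized differences $u$ of points of $A_I\cup\{v\}$, and $|T_j/M-\theta_j|\le\epsilon$ for all $j\ge0$. Assume this event.

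Let $a^\circ\in A_I$ be nearest to $v$, and let $\Delta=\|v-a^\circ\|\le\rho(x)\le1$. From $\|y_j-a_j\|\le\|y_j-a^\circ\|$ we get
$$\|v-a_j\|^2-\Delta^2\le2\langle y_j-v,a_j-a^\circ\rangle\le2\epsilon r_j(\|v-a_j\|+\Delta).$$
Thus $\Delta\le\|v-a_j\|\le\Delta+2\epsilon r_j$. A scale $j\ge0$ therefore fails if $r_j\le\Delta$ and passes if $r_j\ge2\Delta$. At most one scale lies strictly between these values. So exactly one $j$ passes while $j-1$ fails, and it has $r_j\le4\max\{\Delta,\tau\}$.

For this $j$ we have $\theta_j\ge1/2-\epsilon$. This gives $\|v-a_j\|\le r_j$ and $|\ln\theta_j-\ln(T_j/M)|\le3\epsilon$. Also $\|v-a_{j-1}\|\le2r_j$, so $j$ is a crossing, and (2) follows. Outside the assumed event there are at most $L+2$ crossings, which proves the closeness. ∎

The measure $K_v$ has an explicit density. Let
$$Q(\ell,y)=\Pr(a_{j-1}=a',\,a_j=a\mid y_{j-1}=y),$$
which does not depend on $v$. For a label with $T\ge M/2$ and $\|a-a'\|\le3r$, let
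$$\psi_\ell(v)=\Pr(j-1\text{ fails}\mid a_{j-1}=a')\,\Pr(T_j=T\mid a_j=a),$$
and let $\psi_\ell=0$ for other labels. The density of $K_v$ at $(\ell,y)$ is $Q(\ell,y)\gamma_\sigma(y-v)\psi_\ell(v)$.

We compare $K_v$ with a distribution $\omega$ that can be sampled without knowing $v$. Choose $j\ge0$, $T\ge M/2$ and $a''\in A_I$ uniformly. Draw $y_{j-1}\sim N(a'',\sigma^2\mathrm{Id})$, and obtain $a_{j-1},y_j,a_j$ as in step 1. The density of $\omega$ is $Q(\ell,y)\bar\gamma_j(y)$, where
$$\bar\gamma_j(y)=\frac1Z\sum_{a''\in A_I}\gamma_\sigma(y-a''),\qquad Z\le(L+2)M|A|.$$
Hence
$$f_v(w):=\frac{dK_v}{d\omega}(w)=\frac{\gamma_\sigma(y-v)\psi_\ell(v)}{\bar\gamma_j(y)} .$$
When (2) holds, $\|y-a\|^2-\|y-v\|^2\le2r^2$. Since $\sigma^2=r^2/4D$, we then have
$$f_v(w)\le U:=(L+2)M|A|e^{4D}=e^{O(D)}. \tag{4}$$

Fix a mask $S$, with complement $\bar S$. In the *true experiment* we draw a uniformly random data point $x$ and independent sketches $w_0$ of $x_S$ and $w_1$ of $x_{\bar S}$. Let $\omega_0,\omega_1$ be the two reference distributions. With $a$ and $r$ taken from $w_1$, define
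$$f_0=\int f_{x_S}(w_0)\,d\mu,\qquad f=\int f_{x_S}(w_0)f_{x_{\bar S}}(w_1)\,d\mu,\qquad\mathbf f=\int\frac{x_{\bar S}-a}{r}f_{x_S}(w_0)f_{x_{\bar S}}(w_1)\,d\mu .$$

**Lemma 3.** *One sample of $e^{O(D/p)}$ records yields, for every $S$, estimates $\hat f_0,\hat f,\hat{\mathbf f}$ that can be evaluated at a point in time $d\,e^{O(D/p)}$. The sum $\mathcal E(S)$ of their $L^1$ errors, with respect to $\omega_0$ and $\omega_0\otimes\omega_1$, has expectation at most $e^{-2D}/U$.*

*Proof.* Expanding the binomial probabilities writes $\psi_\ell(v)$ as a combination of the functions
$$\exp\big(-s\|v-a\|^2/r^2-4s'\|v-a'\|^2/r^2\big),\qquad M/2\le s\le M,\quad0\le s'\le M,$$
with coefficients of total absolute value at most $9^M$. Each of these functions is a constant in $(0,1]$ times $e^{-\lambda\|v-b\|^2}$, where $b$ lies on the segment $[a,a']$ and $\lambda\sigma^2\ge2$.

Consequently, for each pair of labels, the numerator of $f$ is a combination of at most $(M+1)^4$ functions
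$$\int\prod_le^{-\lambda_l(x_l-b_l)^2}\gamma_{s_l}(y_l-x_l)\,d\mu(x),\qquad\lambda_ls_l^2\ge2, \tag{5}$$
with total weight at most $81^M$. Here $y$ concatenates the vectors of the two sketches, $l$ runs over coordinates, and $s_l$ is the value of $\sigma$ in the sketch that covers coordinate $l$.

Let $H_l$ consist of the functions $\sum_\alpha c_\alpha h_\alpha$ with finite squared norm $\sum_\alpha2^\alpha c_\alpha^2$, where $h_\alpha$ are the orthonormal Hermite polynomials. Let $e_l=1$. With $\xi=(x_l-b_l)/s_l$, let $\phi_l(x_l)$ be the function
$$g\mapsto e^{-\lambda_ls_l^2\xi^2}e^{\xi g-\xi^2/2}=e^{-\lambda_ls_l^2\xi^2}\sum_\alpha\frac{\xi^\alpha}{\sqrt{\alpha!}}h_\alpha(g).$$
Then
$$\|\phi_l\|^2=e^{(2-2\lambda_ls_l^2)\xi^2}\le e^{-\lambda_ls_l^2\xi^2}=\langle\phi_l,e_l\rangle .$$
So Proposition 1 estimates $\Phi_\mu=\int\Phi\,d\mu$ with root mean square error $\eta$ from $(2/\eta)^{O(1/p)}$ records.

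The function (5) equals $\Phi_\mu(g)\prod_l\gamma_{s_l}(y_l-b_l)$ at $g_l=(y_l-b_l)/s_l$. Replacing $\Phi_\mu$ by $\partial_l\Phi_\mu$ inserts the factor $(x_l-b_l)/s_l$ into the integral. Since $2^k\ge1+k$, every $F\in\bigotimes_lH_l$ satisfies
$$\operatorname EF(g)^2+\operatorname E\|\nabla F(g)\|^2\le\|F\|^2$$
for a standard Gaussian vector $g$. Thus (5) and its vector version are both estimated with expected $L^1(dy)$ error at most $\eta$.

For $\mathbf f$, write
$$\frac{x_{\bar S}-a}{r}=\frac\sigma r\cdot\frac{x_{\bar S}-b_{\bar S}}{\sigma}+\frac{b_{\bar S}-a}{r},$$
where $\sigma\le r$ and the last term has norm at most $3$. For $f_0$, take $\phi_l=e_l$ outside $S$.

Integration against the reference distributions cancels the denominators $\bar\gamma_j$ and leaves factors $Q\le1$. There are $e^{O(D)}$ pairs of labels, so $\operatorname E\mathcal E(S)\le e^{O(D)}\eta$, and some $\eta=e^{-O(D)}$ suffices. Finally, for one record, $\hat\Phi(g)$ and its gradient are computed in time $O(dJ^2)$ from prefix and suffix products of power series modulo $\zeta^J$. ∎

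Call $S$ *good* if $\mathcal E(S)\le e^{-D}/U$. By Markov's inequality applied twice, with probability at least $1-\delta$ over the sample, a random mask is good except with negligible probability. Fix such a sample.

We can now describe the procedure **Mend**$(S,x_S)$.

1. Draw a sketch $w_0$ of $x_S$. Put $\chi=\min\{U,(\hat f/\hat f_0)_+\}$, or $\chi=0$ if $\hat f_0\le0$.
2. Draw up to $\lceil U\Lambda\rceil$ proposals $w_1\sim\omega_1$, accepting each with probability $\chi(w_0,w_1)/U$. Keep the first accepted one.
3. With $a,r,t,y$ taken from $w_1$, put $\hat z=a+r\hat{\mathbf f}/\hat f$. Let $\hat v$ minimize $\big|\|\hat v-a\|^2-t\big|$ on the segment $[\hat z,y]$.
4. Return $\hat x=(x_S,\hat v)$. If any step fails, fill the hidden coordinates with zeros.

In step 3, both ends of the segment have nearly the right inner product with any fixed direction. The point $\hat z$ may be too near to $a$, and $y$ may be too far from it. Moving along the segment corrects the distance.

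**Lemma 4.** *Let $S$ be good and $x\sim\mu$. The law of the pair $(w_0,w_1)$ drawn by Mend is close to its law in the true experiment. For each fixed $u$ with $\|u\|\le1$, except with negligible probability,*
$$\big|\|\hat v-a\|^2-t\big|=O(\epsilon r^2),\qquad|\langle\hat v-y,u\rangle|=O(\epsilon r). \tag{6}$$

*Proof.* By Lemma 2, the true laws of $w_0$ and of $(w_0,w_1)$ are close to $f_0\,\omega_0$ and $f\,\omega_0\otimes\omega_1$, and every $K_v$ has mass at most $2$. Truncation to an interval $[0,b]$ is $1$-Lipschitz in its argument and in $b$, so
$$|f_0\chi-\min\{f,Uf_0\}|\le|\hat f-f|+2U|\hat f_0-f_0| .$$
The right side has negligible integral. Moreover,
$$\iint(f-Uf_0)_+\,d\omega_0\,d\omega_1\le2\max_x\int(f_{x_{\bar S}}-U)_+\,d\omega_1,$$
which is negligible by (4). Hence $f_0\chi\,\omega_0\otimes\omega_1$ is close to the true law.

Put $\bar\chi(w_0)=\int\chi\,d\omega_1$. Comparing first marginals shows that $\int f_0|1-\bar\chi|\,d\omega_0$ is negligible. If $\bar\chi\ge1/2$, then step 2 fails with probability at most $e^{-\Lambda/2}$, and otherwise it samples from $\chi\omega_1/\bar\chi$. So for every value of $\bar\chi$, its output law differs from $\chi\omega_1$ by at most $3|1-\bar\chi|+2e^{-\Lambda/2}$. Integrating over $w_0$ proves the first claim.

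It now suffices to prove (6) under the measure $\mu(dx)K_{x_S}(dw_0)K_{x_{\bar S}}(dw_1)$. Under this measure, $z=a+r\mathbf f/f$ is the conditional mean of $x_{\bar S}$ given the sketches. The two integrands of Proposition 2 (at the end of this section) are convex in $v$. By Jensen's inequality, their integrals remain negligible with $z$ in place of $v$. Outside a negligible set we therefore have
$$|\langle z-y,u\rangle|\le2\epsilon r,\qquad\|z-a\|^2\le t+22\epsilon r^2\le r^2 .$$

The set where $|\hat f-f|>\epsilon f$ or $\|\hat{\mathbf f}-\mathbf f\|>\epsilon f$ has measure at most $\mathcal E(S)/\epsilon$, which is negligible. Outside both sets, $\|\hat z-z\|\le3\epsilon r$. This gives the second bound of (6) for every point of the segment, and it gives $\|\hat z-a\|^2\le t+O(\epsilon r^2)$. On the other hand, (2) gives $\|y-a\|^2\ge t-5\epsilon r^2$. The first bound of (6) follows by continuity along the segment. ∎

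Apply Mend independently to every flat $P_i$. For the analysis, give each index $i$ a *twin* $i'$. It is drawn from the conditional distribution of the data index in the true experiment, given the mask and the two sketches that Mend produced for $i$. If this is undefined, the twin is arbitrary. The pairs $(\hat x_i,i')$ are independent for different $i$. Let $a^*(x)$ be the anchor nearest to $x$, with ties broken in a fixed order.

**Lemma 5.** *Let $i$ be uniformly random, and put $x'=x_{i'}$, $\rho=\rho(x')$ and $a^*=a^*(x')$. The law of $i'$ is close to uniform. For each fixed unit vector $u$, except with negligible probability,*
$$\big|\|\hat x_i-a^*\|^2-\|x'-a^*\|^2\big|=O(\epsilon\rho^2),\qquad|\langle\hat x_i-x',u\rangle|=O(\epsilon\rho). \tag{7}$$

*Proof.* Condition on a good mask $S$. By Lemma 4, the law of $(i',w_0,w_1)$ is close to that of the true experiment. So (2) and (3) apply to both parts of $x'$. They also apply to $(x_i)_S$ and $w_0$, while (6) applies to $\hat v$ and $w_1$.

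Let $I$ be $S$ or $\bar S$, and take $a,r,t,y$ from the corresponding sketch. Then $r\le4\rho$. Comparing both $(\hat x_i)_I$ and $x'_I$ with $y$ gives
$$|\langle(\hat x_i-x')_I,u\rangle|=O(\epsilon\rho)$$
for any fixed $u\in\mathbb R^I$ with $\|u\|\le1$. Comparing with $t$ shows that their squared distances to $a$ differ by $O(\epsilon\rho^2)$.

Replacing $a$ by $a^*_I$ changes this difference by $2\langle(\hat x_i-x')_I,a-a^*_I\rangle$. The vector $a-a^*_I$ has norm at most $5\rho$ and takes at most $|A|^2$ values. A union bound over these values shows that the change is $O(\epsilon\rho^2)$. Adding the two parts gives (7). ∎

Next we replace the twins by a permutation and treat all directions at once.

**Lemma 6.** *Let $n\ge e^{C_1D}$ for a large constant $C_1$. There are a permutation $\pi$ and a random number $\beta$ of negligible expectation with the following properties, where $x=x_{\pi(i)}$, $\rho=\rho(x)$ and $a^*=a^*(x)$. All but $\beta n$ indices satisfy*
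$$\big|\|\hat x_i-a^*\|^2-\|x-a^*\|^2\big|\le O(\epsilon\rho^2)+\tau^2. \tag{8}$$
*For every unit vector $u$, all but $\beta n$ indices satisfy*
$$|\langle\hat x_i-x,u\rangle|=O(\epsilon\rho). \tag{9}$$

*Proof.* Round $\rho(x_i)$ up to the form $\tau(1+\epsilon)^k$. Classify the indices by this rounded radius and by $a^*(x_i)$. Split each class by Proposition 3 below. This gives $e^{O(D)}\ln n$ parts $G$, each with a radius $r_G$ and a center $z_G$.

Let $n_G$ be the number of indices whose twin lies in $G$. It is a sum of independent indicators, so its variance is at most its mean. By Lemma 5 and the Cauchy–Schwarz inequality, $\frac1n\sum_G\operatorname E\big|n_G-|G|\big|$ is at most a negligible term plus $(e^{O(D)}\ln n/n)^{1/2}$. This is negligible. Choose $\pi$ so that $\pi(i)$ and $i'$ lie in the same part for all but $\sum_G\big|n_G-|G|\big|$ indices.

The squared distances from two points of $G$ to their common anchor differ by at most $2\epsilon r_G^2+\tau^2$. So the first bound of (7) implies (8).

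Let $G$ be the part of $i'$. Put $\xi_i=(\hat x_i-z_G)/r_G$ if the first bound of (7) holds, and $\xi_i=0$ otherwise. These vectors are independent and have norm at most $4$. By Lemma 5 and Proposition 3 there is a constant $C_2$ such that, for each unit vector $u$, the average over $i$ of $\Pr(|\langle\xi_i,u\rangle|>C_2\epsilon)$ is negligible.

Let $\varphi(s)=\min\{1,(|s|/\epsilon-C_2)_+\}$. It is $1/\epsilon$-Lipschitz and vanishes at $0$. The symmetrization and contraction inequalities [13, Lemma 6.3 and Theorem 4.12] give, with independent random signs,
$$\operatorname E\sup_{\|u\|=1}\frac1n\sum_i\Big(\varphi(\langle\xi_i,u\rangle)-\operatorname E\varphi(\langle\xi_i,u\rangle)\Big)\le\frac4{\epsilon n}\operatorname E\Big\|\sum_i\pm\xi_i\Big\|\le\frac{16}{\epsilon\sqrt n}.$$
Thus the maximum over $u$ of the fraction of indices with $|\langle\xi_i,u\rangle|>(C_2+1)\epsilon$ has negligible expectation. For every $u$, at most $2e^{-\Lambda}n$ data points $x$ have $|\langle x-z_G,u\rangle|>\epsilon r_G$ in their own part $G$. The triangle inequality gives (9). ∎

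We close the section with the two propositions used above.

**Proposition 2.** *For $\|u\|\le1$, the following integrals are negligible:*
$$\int\Big(\frac{|\langle y-v,u\rangle|}{\epsilon r}-1\Big)_+dK_v,\qquad\int\Big(\frac{\|v-a\|^2-t}{\epsilon r^2}-21\Big)_+dK_v .$$

*Proof.* It suffices to bound the contribution of one scale $j$. For the first integral it is at most $\int_1^\infty2e^{-\Lambda s^2/2}ds$.

For the second, condition on $a_j$ and put $b=\|v-a_j\|^2/r_j^2$. If $b\le3$, then
$$\frac{\|v-a\|^2-t}{r^2}=\ln\frac{T_j}{M\theta_j}\le21\,(T_j/M-\theta_j)_+ .$$
By Hoeffding's inequality the contribution is at most $21\int_1^\infty e^{-2M\epsilon^2s^2}ds$. If $b>3$, the integrand is at most $b/\epsilon$, and the scale passes with probability at most $2^Me^{-bM/2}\le e^{-bM/4}$. The contribution is then at most $e^{-D}/\epsilon$. All three bounds are negligible. ∎

**Proposition 3.** *A multiset of at most $n$ points in a ball of radius $r$ can be split into at most $1+e^D\ln n$ parts with the following property. Each part $G$ lies in a ball $\mathbb B(z_G,r)$, and for every unit vector $u$, at most $e^{-\Lambda}|G|$ of its points have $\langle x-z_G,u\rangle>\epsilon r$.*

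*Proof.* Start with all the points and the center $z$ of the ball. While some $u$ violates the condition, keep only the points with $\langle x-z,u\rangle>\epsilon r$ and move $z$ to $z+\epsilon ru$. Each step lowers the squared distance from every kept point to $z$ by at least $\epsilon^2r^2$. So there are at most $1/\epsilon^2$ steps, and at least an $e^{-\Lambda/\epsilon^2}\ge e^{-D}$ fraction of the points survives. Remove this part and repeat. ∎

## 4 Algorithm

**Algorithm 1: Mending a set of flats**

*Input:* the flats $P_1,\dots,P_n$ and the parameters $p,\epsilon,\delta,\tau$.
*Output:* points $\hat x_i\in P_i$.

1. Draw $N_0=e^{O(D/p)}$ of the flats uniformly with replacement, to serve as records.
2. Compute the anchors from half of the records (Lemma 1).
3. Store the other half, which defines $\hat f_0,\hat f,\hat{\mathbf f}$ (Lemma 3).
4. For each $i$, return $\hat x_i=\mathrm{Mend}(P_i)$.

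*Proof of Theorem 1.* Each call to Mend makes $e^{O(D)}$ evaluations, so the total time is $nd\,e^{O(D/p)}=nd\,\Gamma^{O(1/(p\epsilon^2))}$.

Suppose first that the points drawn in line 1 receive fresh masks, so that Section 3 applies. Choose $C_0$ so large that, by Markov's inequality, $\beta\le\delta/(1+|A|+\delta^{-3})$ with probability at least $1-\delta$. We use the notation of Lemma 6.

For (b), apply (9) to a $\frac12$-net of the unit sphere in the range of $\Pi$. There is such a net with at most $5^{\operatorname{rank}\Pi}\le\delta^{-3}$ points. Outside $\delta n$ indices we get $\|\Pi(\hat x_i-x)\|=O(\epsilon\rho)$, and (1) bounds $\rho$.

For (a), apply (9) to the directions of $c-a$ for $a\in A$. Together with (8), outside $\delta n$ indices,
$$\big|\|\hat x_i-c\|^2-\|x-c\|^2\big|\le O(\epsilon\rho)\big(\rho+\|x-c\|\big)+\tau^2 .$$
By (1), outside $\delta n$ further indices,
$$\rho\le33\big(\min\{\|x-c\|,R(x)\}+\tau\big).$$
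If $\|x-c\|\ge\tau$, dividing by $\|x-c\|$ shows that the two distances differ by at most $O(\epsilon\rho)+\tau$. Otherwise both distances are $O(\tau)$. This gives (a).

Finally, we remove the fresh masks. For large $C$ we have $n\ge N_0^2/\delta$, so the drawn indices are distinct with probability at least $1-\delta$. In that case we may declare the fresh masks to be the actual masks of those points. This couples the idealized run with the real one, and changes at most $N_0\le\delta n$ outputs. The total failure probability and the exceptional fractions are $O(\delta)$, as required. ∎

## 5 The Rate of Convergence

The number of points required by Theorem 1 is polynomial in $1/\delta$, with degree $O(1/(p\epsilon^2))$. This degree is nearly the best possible.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For $p,\epsilon\le c_0$ and $\delta\le p^3$, there is a dimension $d\le\ln(1/\delta)/(p\epsilon)^2$ such that, if $\tau=\epsilon/\sqrt d$ and*
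$$n\le\tfrac1{100}\,(1/\delta)^{c_0/(p\epsilon^2\ln(1/p))},$$
*then no algorithm achieves (a) with probability $2/3$ on every data set. This holds even if the error may be $\epsilon\|x_{\pi(i)}-c\|+\tau$ and the output need not lie on the flats.*

For fixed $p$ and $\epsilon$ these instances have $L=O(\log\log(1/\delta))$. So the two theorems match up to the factor $\ln(1/p)$ in the exponent.

*Proof.* We build two distributions on $\{0,1\}^d$ that look alike after erasures but whose samples cannot be matched. Dividing by $\sqrt d$ puts them in the unit ball. We work before this scaling, so the additive error is $\epsilon$. Notation in this proof is local.

*One block.* Let $t=\lfloor e^{-2}/p\rfloor\ge14$ and $V=\{2,3\}\cup\{j^2:0\le j\le t\}$. As in [19], put
$$\psi(v)=\prod_{v'\in V\setminus\{v\}}(v-v')^{-1}\qquad(v\in V).$$
By Lagrange interpolation, $\sum_v\psi(v)g(v)=0$ for every polynomial $g$ of degree at most $t$. For $j\ge1$,
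$$\frac{|\psi(j^2)|}{|\psi(0)|}=\frac{12\,(t!)^2}{(t+j)!\,(t-j)!\,|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$
Hence the normalized positive and negative parts of $\psi$ are distributions with disjoint supports, equal moments up to order $t$, and mean $O(1)$.

Draw a Hamming weight from one of them, and then a uniform string of that weight in $\{0,1\}^{t^2}$. Call the two resulting laws $\nu_0$ and $\nu_1$. They have disjoint supports. They agree on any $t$ coordinates, since the probability of a pattern there is a polynomial of degree at most $t$ in the weight.

*Many blocks.* Let $B$ be an even number, chosen below. A Hamming ball of radius $B/10$ in $\mathbb F_2^B$ has fewer than $2^{B/2}$ points. By a union bound, some binary $(B/2)\times B$ matrix has every set of at most $B/10$ columns linearly independent. Let $W_0$ be its row space. By counting, some coset $W_1$ has distance more than $B/10$ from $W_0$.

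For $s\in\{0,1\}$, define $\mu_s$ by drawing $z$ uniformly from $W_s$ and concatenating independent blocks with laws $\nu_{z_1},\dots,\nu_{z_B}$. Here $d=t^2B$. A sample of $\mu_0$ always differs from a sample of $\mu_1$ in at least $B/10$ coordinates.

Call a block *exposed* if more than $t$ of its coordinates are revealed. This has probability at most $(etp)^{t+1}\le e^{-t}$. Given a mask that exposes at most $B/10$ blocks, the revealed values have the same law under $\mu_0$ and $\mu_1$. Indeed, the bits of $z$ at the exposed blocks are uniform, and what is seen of the other blocks does not depend on $z$. The remaining masks have probability at most $2^Be^{-tB/10}\le e^{-tB/20}$.

Let $n\le e^{tB/20}/100$. We can then couple $n$ samples of $\mu_0$ with $n$ samples of $\mu_1$ so that the two inputs coincide with probability at least $0.99$. By Markov's inequality, with probability at least $0.92$, three quarters of the points in each set are *light*, meaning that their weight is at most $C_3B$ for a suitable constant $C_3$.

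If an algorithm succeeded with probability $2/3$, some output would satisfy (a) for two such sets. Composing the permutations gives a matching of the two sets in which at least $n/2$ pairs $(x,x')$ are light. For every $c$ of norm $\sqrt B$, all but $2\delta n$ of these pairs satisfy
$$\big|\|x-c\|^2-\|x'-c\|^2\big|\le C_4\epsilon B \tag{10}$$
for an absolute constant $C_4\ge1$.

*A distinguishing location.* Let $h=\lfloor\ln(1/9\delta)/(2\ln(1/p))\rfloor\ge1$. Let $B$ be the largest even integer not exceeding $h/(C_4\epsilon)^2$. For small $\epsilon$ we have $B\ge40h$. Take $c=\pm\sqrt{B/h}\,\mathbf 1_H$, with a random sign and a uniformly random set $H$ of $h$ coordinates.

For a matched pair, there are at least $B/20$ coordinates on which $x-x'$ has the same nonzero value. The set $H$ lies among them with probability at least $(40t^2)^{-h}\ge p^{2h}\ge9\delta$. In that case
$$\|x-c\|^2-\|x'-c\|^2=\|x\|^2-\|x'\|^2\pm2\sqrt{hB},$$
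and one of the two signs violates (10). The expected number of violating light pairs is at least $9\delta n/4>2\delta n$, a contradiction.

Finally, $tB=\Omega\big(\ln(1/\delta)/(p\epsilon^2\ln(1/p))\big)$, and $d=t^2B$ obeys the stated bound. ∎

## 6 Clustering the Mended Data

Assume that (a) holds, and write $X$ and $\hat X$ for the true and mended sets. Since (a) covers every location, it covers locations chosen after looking at $\hat X$.

First apply (a) with $c=x_{\pi(j)}$, and then with $c=\hat x_i$. For all but $2\delta n^2$ ordered pairs $(i,j)$ we get
$$\big|\|\hat x_i-\hat x_j\|-\|x_{\pi(i)}-x_{\pi(j)}\|\big|\le3\epsilon\|x_{\pi(i)}-x_{\pi(j)}\|+3\tau .$$

Next fix $1\le z\le\infty$. For a set $\mathbf C$ of centers, let $cost_s(X,\mathbf C)$ be $n^{-1/z}$ times the $\ell_z$ norm of the distances $dist(x_i,\mathbf C)$, after the $s$ largest are discarded. The cases $z=1,2,\infty$ are the median, means and center objectives with $s$ outliers.

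**Proposition 4.** *Let $b=\lfloor m\delta n\rfloor$. If $\hat{\mathbf C}$ minimizes $cost_{s+b}(\hat X,\cdot)$ over sets of $m$ centers within a factor $\alpha$, then*
$$cost_{s+2b}(X,\hat{\mathbf C})\le\alpha\,\frac{1+\epsilon}{1-\epsilon}\min_{|\mathbf C|=m}cost_s(X,\mathbf C)+4\alpha\tau .$$

*Proof.* For any $m$ centers, (a) holds for all of them outside $b$ indices. Hence, for every $s$ and $\mathbf C$,
$$cost_{s+b}(\hat X,\mathbf C)\le(1+\epsilon)cost_s(X,\mathbf C)+\tau,\qquad(1-\epsilon)cost_{s+b}(X,\mathbf C)\le cost_s(\hat X,\mathbf C)+\tau .$$
Apply the first bound to the optimal centers, and the second, with $s+b$ in place of $s$, to $\hat{\mathbf C}$. ∎

The treatment of groups of very different sizes is left open in [7]. In our model a density rule handles them in every dimension.

**Proposition 5.** *Suppose that the data lie in $m$ balls of a known radius $r$, whose centers are more than $18r$ apart, and that each ball contains more than $(m+1)\delta n$ points. If $\epsilon=1/4$ and $\tau\le r/4$, then every center can be located within $4.5r$ from $\hat X$.*

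*Proof.* Call $\hat x_i$ *stray* if it is farther than $1.5r$ from the center of the ball containing $x_{\pi(i)}$. By (a), each ball contributes at most $\delta n$ strays. Call a mended point *dense* if more than $m\delta n$ mended points lie within $3r$ of it.

Every point that is not stray is dense. Every dense point has a neighbor within $3r$ that is not stray, so it is within $4.5r$ of a center. A maximal set of dense points with pairwise distances above $9r$ therefore has exactly one point near each center. ∎

## 7 Sublinear and Distributed Mending

Lines 1–3 of Algorithm 1 read at most $N$ flats, regardless of $n$ and $d$. After that, any single flat can be mended on demand in time $O(Nd)$. The calls to Mend are independent. Processors that hold different parts of the data can therefore mend them without further communication, once they have received the anchors and the stored records.

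## 8 Discussion

Gao, Langberg and Schulman [11] introduced flats as a model of incomplete data. For axis-parallel flats, the approximation schemes of [3, 6, 10, 14] allow adversarial masks and discard no points. They measure distances to the flats, and their running times are exponential in the number of missing entries per point and in the number of clusters. Terada and Guan [21] showed that this objective can lead to the wrong clustering of the complete data even under random masks; see also [12]. Our guarantee concerns the complete data, at the price of random masks and a small exceptional set.

Other guarantees under random masks rely on structure. Matrix completion [4] assumes low rank and incoherence, Poddar and Jacob [16] assume separated and incoherent clusters, and Even [22] studies Gaussian mixtures. The paper [23] learns a linear classifier from labeled examples with erased coordinates. Drawing the missing values from a conditional distribution is the principle of Rubin's multiple imputation [18]. Basteri, Ciliberto and Rudi [1] follow it with a kernel density model, and prove a rate for the observable marginals. We know of no earlier imputation guarantee for arbitrary point sets with relative error and no dependence on the dimension.

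The closest earlier result without structural assumptions is lossy population recovery. It was introduced in [9], solved in polynomial time by Moitra and Saks [15], and sharpened in [8, 17]. It estimates the frequency of every binary string within $\delta$ from $\delta^{-O(1/p)}$ erased samples. That guarantee is empty when no string repeats often. Theorem 1 recovers the frequencies too, by taking $c$ to be the string, and it also describes data in which all points are distinct.

Several tools are borrowed:

- The complex-analytic idea of Proposition 1 comes from [8, 15, 17], and its weights are classical in the approximation of bounded analytic functions.
- The projections in Lemma 1 are randomized Kaczmarz steps [20].
- Gaussian smoothing with polynomial expansions is used to learn functions of few directions in [5].
- The block in Theorem 2 is a variant of Špalek's dual polynomial [19], read as a pair of locally indistinguishable distributions as in [2].

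## 9 Conclusion

Random erasures destroy individual objects, but the geometry of a large data set survives them and can be restored in polynomial time. The number of points needed does not depend on the dimension. We have determined its exponent up to a factor $\log(1/p)$.

Future work includes closing this gap, allowing dependent masks, and obtaining relative error for distances to lines and higher-dimensional flats. Our constants are large, so a practical version of the algorithm also remains to be found.

## References

[1] A. Basteri, C. Ciliberto, A. Rudi. Distributionally faithful imputation via positive semi-definite kernel density estimation. arXiv:2607.07767.

[2] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

[3] V. Braverman, S. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering with missing values. NeurIPS 2021.

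[4] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[5] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.

[6] K. Cho, E. Oh. Linear-time approximation scheme for k-means clustering of affine subspaces. arXiv:2106.14176.

[7] H. Daltrophe, S. Dolev, Z. Lotker. Mending missing information in big-data. arXiv:1405.2512.

[8] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. *Theory of Computing* 16, 2020.

[9] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS 2012.

[10] E. Eiben, F. Fomin, P. Golovach, W. Lochet, F. Panolan, K. Simonov. EPTAS for k-means clustering of affine subspaces. SODA 2021.

[11] J. Gao, M. Langberg, L. Schulman. Analysis of incomplete data and an intrinsic-dimension Helly theorem. *Discrete Comput. Geom.* 40, 2008.

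[12] X. Guan. Statistical properties of k-means clustering for data missing completely at random. arXiv:2607.01945.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] E. Lee, L. Schulman. Clustering affine subspaces: hardness and algorithms. SODA 2013.

[15] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.

[16] S. Poddar, M. Jacob. Clustering of data with missing entries. arXiv:1801.01455.

[17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.

[18] D. Rubin. *Multiple Imputation for Nonresponse in Surveys*. Wiley, 1987.

[19] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[20] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[21] Y. Terada, X. Guan. Some notes on the k-means clustering for missing data. arXiv:2410.00546.

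[22] B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.

[23] Learning with erasures. arXiv:2612.39885.
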